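# Validity of the Coordinatewise Gaussianization Test of Independence via Hájek's Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the high-dimensional independence test of Chang, Du, He and Yao (2025) has asymptotically correct size. Each normal score is replaced by a bounded variable that depends on a single observation. The resulting errors, in the statistic and in its bootstrap version, are inner products of independent vectors, and Hoeffding's inequality controls all of them. As in the original theorem, only continuity of the marginal distributions is assumed. With the same Gaussian approximation results as the original proof, the permitted growth of the number $d$ of cross-covariances improves from $\log d\ll n^{1/8}(\log n)^{-1/4}$ to $\log d\ll n^{1/7}(\log n)^{-2/7}$. Gaussian, Rademacher and Mammen multipliers are treated together. A short additional argument gives consistency under a weaker signal condition.

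## 1 Introduction

Consider $n$ independent copies $(\mathbf X_i,\mathbf Y_i)$ of a pair $(\mathbf X,\mathbf Y)\in\mathbb R^p\times\mathbb R^q$ with continuous marginal distributions, and the problem of testing

$$
\mathbb H_0:\ \mathbf X\text{ and }\mathbf Y\text{ are independent}\qquad\text{versus}\qquad \mathbb H_1:\ \mathbb H_0\text{ fails}.
$$

Chang et al. (2025) convert every coordinate to normal scores, compute the largest of the $d=pq$ absolute cross-covariances, and calibrate it by a multiplier bootstrap. Their main theorem (Theorem 1) states that the size of this test tends to the nominal level, whatever the dependence within $\mathbf X$ and within $\mathbf Y$. Their Proposition 1 extends this to $\log d\ll n^{1/8}(\log n)^{-1/4}$. We reprove the theorem in this extended form, along with their other two theorems on this test, Theorems 2 and 7(i). We do not treat their tests of conditional independence.

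The difficulty is that ranks make the summands dependent. The original proof handles this in four lemmas (their Appendices F–I). These use two truncation levels, the full Taylor series of the normal quantile function, decoupling and exponential inequalities for degenerate $U$-statistics, and a fifteen-term expansion of the estimated covariance matrix. We replace these steps by three observations.

(a) The normal scores are close to bounded, row-independent variables that take the same values, and the distance is controlled by binomial counts.

(b) A randomly permuted score vector obeys Hoeffding's inequality. Hence the two samples can be replaced one after the other, and no product of two errors appears.

(c) The multipliers obey the same inequality, so the bootstrap statistic can be replaced in the same way. The covariance matrix of the normal-score products is never analysed.

The coupling in (a) is due to Hájek (1961), who used it to approximate one linear rank statistic in mean square. In high dimensions, Han et al. (2017) study maxima of rank statistics under mutual independence, and Mai et al. (2023) study the accuracy of coordinatewise Gaussianization. The closest recent work is Zhao (2026), which compares the normal-score correlation matrix with its oracle under a Gaussian copula. Zhao also measures the error of a whole column in Euclidean norm and bounds cross terms by conditioning, a device used for regression residuals by Shah and Peters (2020). Zhao's column bound is sharp, and rests on Gaussian concentration and the Wasserstein estimates of Bobkov and Ledoux (2019). Because of (b), a much cruder counting bound is enough here. The comparison in (c) follows the treatment of approximate means in Chernozhukov et al. (2013) and Belloni et al. (2018).

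Sections 2 and 3 describe the scores and the test, and Section 4 states the results. Appendix A proves them from two lemmas. Appendix B lists the standard inequalities that we quote, none of which involves ranks. Appendices C and D prove the lemmas.

*Notation.* Write $[n]=\{1,\dots,n\}$. We use $|\cdot|_1$, $|\cdot|_2$, $|\cdot|_\infty$ and $\langle\cdot,\cdot\rangle$ for the usual norms and inner product, and $\otimes$ for the Kronecker product. For a matrix, $|\cdot|_\infty$ is the largest absolute entry. The standard normal distribution function is $\Phi$, and $\mathbb P^*$ is probability conditional on the data. The relation $x_n\ll y_n$ means $x_n/y_n\to0$. Unless stated otherwise, $c$ and $C$ are positive universal constants whose values may change. Throughout, $n\ge4$ and

$$
d=pq,\qquad L=\log(dn),\qquad b=(2\log n)^{1/2}.
$$

## 2 Coordinatewise Gaussianization

Put $a_r=\Phi^{-1}\{r/(n+1)\}$ for $r\in[n]$. Let $F_{\mathbf X,j}$ be the distribution function of $X_{i,j}$, and let $R_{i,j}$ be the rank of $X_{i,j}$ among $X_{1,j},\dots,X_{n,j}$. Ties have probability zero. Set $K_{i,j}=\lceil nF_{\mathbf X,j}(X_{i,j})\rceil$, which is uniform on $[n]$, and define

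$$
U_{i,j}=\Phi^{-1}\{F_{\mathbf X,j}(X_{i,j})\},\qquad \hat U_{i,j}=a_{R_{i,j}},\qquad \tilde U_{i,j}=a_{K_{i,j}}.
$$

These are the latent normal variable, the observed normal score and Hájek's substitute for it. The substitute is a function of $\mathbf X_i$ alone. Define $V_{i,k}$, $\hat V_{i,k}$ and $\tilde V_{i,k}$ from the $\mathbf Y$-sample in the same way. Capital letters denote rows and lower-case letters denote columns. For example, $\hat{\mathbf U}_i=(\hat U_{i,j})_{j\in[p]}$ and $\hat{\mathbf u}_j=(\hat U_{i,j})_{i\in[n]}$.

The scores satisfy

$$
-b\le a_1\le\dots\le a_n\le b,\qquad a_{n+1-r}=-a_r,\qquad c\le\Big(\frac1n\sum_{r=1}^n a_r^2\Big)^2\le\frac1n\sum_{r=1}^n a_r^4\le6. \tag{1}
$$

Indeed, $1-\Phi(b)\le e^{-b^2/2}/2\le1/(n+1)$, so $a_n\le b$. The empirical distribution function of the scores is

$$
G(t)=n^{-1}\lfloor(n+1)\Phi(t)\rfloor\le2\Phi(t). \tag{2}
$$

By symmetry, their fourth moment is therefore at most twice that of $\mathcal N(0,1)$. The lower bound in (1) follows from $G\{\Phi^{-1}(1/4)\}\ge1/6$.

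## 3 Testing for Independence

Let $\hat{\boldsymbol\gamma}_i=\hat{\mathbf U}_i\otimes\hat{\mathbf V}_i$, with sample mean $\bar{\hat{\boldsymbol\gamma}}$. The test statistic and its multiplier bootstrap version are

$$
H_n=\Big|\frac1{\sqrt n}\sum_{i=1}^n\hat{\boldsymbol\gamma}_i\Big|_\infty,\qquad
H_n^\dagger=\Big|\frac1{\sqrt n}\sum_{i=1}^n\varpi_i(\hat{\boldsymbol\gamma}_i-\bar{\hat{\boldsymbol\gamma}})\Big|_\infty. \tag{3}
$$

The vector $\boldsymbol\varpi=(\varpi_i)_{i\in[n]}$ is independent of the data and has i.i.d. entries with mean zero and variance one. The entries are Gaussian, Rademacher (values $\pm1$) or Mammen (values $(1\pm\sqrt5)/2$). At level $\alpha\in(0,1)$, the test rejects when $H_n$ exceeds

$$
\widehat{\rm cv}_\alpha=\inf\{z\ge0:\mathbb P^*(H_n^\dagger\le z)\ge1-\alpha\}.
$$

With Gaussian multipliers, the normalized sum in $H_n^\dagger$ is conditionally $\mathcal N(\mathbf 0,\hat{\boldsymbol\Sigma})$, where $\hat{\boldsymbol\Sigma}$ is the sample covariance matrix of the $\hat{\boldsymbol\gamma}_i$. In that case $\widehat{\rm cv}_\alpha$ is exactly the critical value in Theorem 1 of Chang et al. (2025).

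## 4 Theoretical Analysis

The dimensions and the law of $(\mathbf X,\mathbf Y)$ may depend on $n$. Both theorems hold for each of the three multipliers. Put

$$
\rho_n=\{n^{-1}(\log n)^2\log^7(dn)\}^{1/6}.
$$

**Theorem 1.** *Under $\mathbb H_0$, with probability at least $1-8/n$,*

$$
\sup_{z\in\mathbb R}\big|\mathbb P(H_n\le z)-\mathbb P^*(H_n^\dagger\le z)\big|\le C\rho_n. \tag{4}
$$

*Moreover, for every $\alpha\in(0,1)$,*

$$
\big|\mathbb P(H_n>\widehat{\rm cv}_\alpha)-\alpha\big|\le C\rho_n. \tag{5}
$$

We have $\rho_n\to0$ whenever $\log d\ll n^{1/7}(\log n)^{-2/7}$. Thus Theorem 1 contains Theorem 1, Proposition 1 and Theorem 7(i) of Chang et al. (2025). Its proof uses the scores only through (1), so it also covers Spearman's scores $a_r=2r/(n+1)-1$. Remark 1 in Appendix A.2 widens the range to $\log d\ll n^{1/5}(\log n)^{-4/5}$ by quoting sharper Gaussian approximation bounds.

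The second theorem concerns power.

**Theorem 2.** *Fix $\alpha\in(0,1)$. If $|\mathbb E(\mathbf U_1\mathbf V_1^\top)|_\infty\gg\{n^{-1}\log(dn)\}^{1/2}$, then $\mathbb P(H_n>\widehat{\rm cv}_\alpha)\to1$.*

Theorem 2 of Chang et al. (2025) requires a signal of order at least $n^{-1/2}(\log d)^{1/2}\log n$. Such a signal meets our condition when $d\ge2$, and their power bound is vacuous when $d=1$. Their lower bound on the variances is not needed.

## A Proofs of Theorems 1 and 2

Let $\tilde{\boldsymbol\gamma}_i=\tilde{\mathbf U}_i\otimes\tilde{\mathbf V}_i$. These vectors are i.i.d., with entries bounded by $b^2$. Define $T_n$ and $T_n^\dagger$ by (3) with $\tilde{\boldsymbol\gamma}_i$ in place of $\hat{\boldsymbol\gamma}_i$, keeping the same multipliers. The following proposition reduces Theorem 1 to a statement about these independent vectors.

**Proposition 1.** *Let $\eta=8b^2L^{3/4}n^{-1/4}$. Under $\mathbb H_0$:*

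(i) $\mathbb P(|H_n-T_n|>\eta)\le8/n$;

(ii) *with probability at least $1-4/n$, we have* $\mathbb P^*(|H_n^\dagger-T_n^\dagger|>\eta)\le2/n$.

### A.1 Proof of Proposition 1

We use two lemmas, which are proved in Appendices C and D.

**Lemma 1.** *Let $\tau=2b(nL)^{1/4}$, and let $\mathcal E$ be the event that $|\hat{\mathbf u}_j-\tilde{\mathbf u}_j|_2\le\tau$ and $|\hat{\mathbf v}_k-\tilde{\mathbf v}_k|_2\le\tau$ for all $j\in[p]$ and $k\in[q]$. Then $\mathbb P(\mathcal E)\ge1-4/n$.*

**Lemma 2.** *Let $\boldsymbol\zeta$ be any one of $\hat{\mathbf u}_j/b$, $\tilde{\mathbf v}_k/b$ and $\boldsymbol\varpi$. For every fixed $\mathbf x\in\mathbb R^n$,*

$$
\mathbb P\big(|\langle\boldsymbol\zeta,\mathbf x\rangle|>2\sqrt L\,|\mathbf x|_2\big)\le\frac2{dn}.
$$

Note that $\eta=4b\tau\sqrt{L/n}$. For each pair $(j,k)$,

$$
\hat U_{i,j}\hat V_{i,k}-\tilde U_{i,j}\tilde V_{i,k}
=\hat U_{i,j}(\hat V_{i,k}-\tilde V_{i,k})+\tilde V_{i,k}(\hat U_{i,j}-\tilde U_{i,j}). \tag{A.1}
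$$

(i) Summing (A.1) over $i$ gives

$$
\langle\hat{\mathbf u}_j,\hat{\mathbf v}_k-\tilde{\mathbf v}_k\rangle+\langle\tilde{\mathbf v}_k,\hat{\mathbf u}_j-\tilde{\mathbf u}_j\rangle.
$$

In each inner product, one argument depends only on the $\mathbf X$-sample and the other only on the $\mathbf Y$-sample. Under $\mathbb H_0$ they are independent, so Lemma 2 applies conditionally on the second argument. The resulting $2d$ bounds hold together with probability at least $1-4/n$. If $\mathcal E$ also occurs, every inner product is at most $2b\tau\sqrt L$ in absolute value, and hence $|H_n-T_n|\le\eta$.

(ii) Fix data in $\mathcal E$. As a vector indexed by $i$, the right side of (A.1) has Euclidean norm at most $2b\tau$. Centering does not increase this norm. Call the centered vector $\mathbf x_{j,k}$. Then

$$
|H_n^\dagger-T_n^\dagger|\le n^{-1/2}\max_{j,k}|\langle\boldsymbol\varpi,\mathbf x_{j,k}\rangle|.
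$$

By Lemma 2 and a union bound over the $d$ pairs, the right side exceeds $\eta$ with $\mathbb P^*$-probability at most $2/n$. $\square$

### A.2 Proof of Theorem 1

By enlarging $C$, we may assume that $\rho_n$ is below a small universal constant. Put $\delta=4b^4\sqrt{L/n}$ and $\theta=n^{-1}(\log n)^4L^5$. Then

$$
\eta\sqrt L=16\theta^{1/4},\qquad \delta L^2=16\theta^{1/2},\qquad n^{-1}\le\theta\le\rho_n^6. \tag{A.2}
$$

Under $\mathbb H_0$, the $\tilde{\boldsymbol\gamma}_i$ are centered, and by (1) their covariance matrix $\boldsymbol\Gamma$ has diagonal entries in $[c,6]$. Let $Q$ be the distribution function of $|\boldsymbol\xi|_\infty$ for $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\boldsymbol\Gamma)$. Inequality 3 of Appendix B, with $B=b^2$, gives

$$
\sup_z|\mathbb P(T_n\le z)-Q(z)|\le C\rho_n. \tag{A.3}
$$

By Inequality 1 and a union bound over $d^2+d$ entries, with probability at least $1-4/n^2$,

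$$
\Big|\frac1n\sum_{i=1}^n\tilde{\boldsymbol\gamma}_i\tilde{\boldsymbol\gamma}_i^\top-\boldsymbol\Gamma\Big|_\infty\le2b^4\sqrt{L/n},
\qquad
\Big|\frac1n\sum_{i=1}^n\tilde{\boldsymbol\gamma}_i\Big|_\infty\le2b^2\sqrt{L/n}.
$$

The second norm is also at most $b^2$. So on this event the sample covariance matrix $\hat{\boldsymbol\Gamma}$ of the $\tilde{\boldsymbol\gamma}_i$, with divisor $n$, satisfies $|\hat{\boldsymbol\Gamma}-\boldsymbol\Gamma|_\infty\le\delta$. Since $\delta$ is small by (A.2), its diagonal entries lie in $[c/2,7]$.

Given the data, the normalized sum in $T_n^\dagger$ has covariance $\hat{\boldsymbol\Gamma}$. It is exactly Gaussian for Gaussian multipliers. For the other two multipliers, Inequality 3 applies to it with $B=4b^2$. In all three cases, Inequality 4 and (A.2) then give, on the same event,

$$
\sup_z|\mathbb P^*(T_n^\dagger\le z)-Q(z)|\le C\rho_n+C(\delta L^2)^{1/3}\le C\rho_n. \tag{A.4}
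$$

By Inequality 2 and (A.2), shifting the argument of $Q$ by $\eta$ changes its value by at most $C\rho_n$. Proposition 1 therefore transfers (A.3) and (A.4) to $H_n$ and $H_n^\dagger$. With $\epsilon=C\rho_n$, we obtain

$$
\sup_z|\mathbb P(H_n\le z)-Q(z)|\le\epsilon,\qquad
\sup_z|\mathbb P^*(H_n^\dagger\le z)-Q(z)|\le\epsilon, \tag{A.5}
$$

where the second bound holds with probability at least $1-8/n$. This proves (4).

Since $Q$ is continuous, we can choose $z_t$ with $Q(z_t)=t$ for $t\in(0,1)$. Put $z_t=-\infty$ for $t\le0$ and $z_t=\infty$ for $t\ge1$. The second bound in (A.5) implies $z_{1-\alpha-2\epsilon}\le\widehat{\rm cv}_\alpha\le z_{1-\alpha+\epsilon}$. The first bound then yields

$$
\alpha-2\epsilon-8/n\le\mathbb P(H_n>\widehat{\rm cv}_\alpha)\le\alpha+3\epsilon+8/n,
$$

which proves (5). $\square$

**Remark 1.** Theorem 2.1 and Proposition 2.1 of Chernozhukov et al. (2022) improve the bounds in Inequalities 3 and 4, under the same hypotheses, to $C(B^2L^5/n)^{1/4}$ and $C(\delta L^2)^{1/2}$. With these, (A.2) shows that every error above is at most $C\theta^{1/4}$. The same proof thus gives Theorem 1 with $\rho_n$ replaced by $n^{-1/4}(\log n)\log^{5/4}(dn)$.

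### A.3 Proof of Theorem 2

By the Cauchy–Schwarz inequality and (1), $\sum_i\hat U_{i,j}^2\hat V_{i,k}^2\le6n$ for every $(j,k)$. Lemma 2 therefore gives $\mathbb P^*(H_n^\dagger>2\sqrt{6L})\le2/n$. Hence $\widehat{\rm cv}_\alpha\le2\sqrt{6L}$ once $n\ge2/\alpha$.

Choose $(j,k)$ so that $\mu=\mathbb E(U_{1,j}V_{1,k})$ has the largest absolute value, and put $h=\min(\Phi,1-\Phi)$. By (2) and symmetry,

$$
n|G-\Phi|\le\min(1,nh)\le\sqrt{nh}
$$

outside a finite set. The count $\#\{i:U_{i,j}\le t\}$ has mean $n\Phi(t)$ and variance at most $nh(t)$. The vectors $\hat{\mathbf u}_j$ and $\mathbf u_j$ are ordered alike, so identity (C.1) of Appendix C gives

$$
\mathbb E|\hat{\mathbf u}_j-\mathbf u_j|_1
=\int\mathbb E\big|nG(t)-\#\{i:U_{i,j}\le t\}\big|\,{\rm d}t
\le2\sqrt n\int\sqrt{h(t)}\,{\rm d}t\le C\sqrt n.
$$

The same bound holds for $\hat{\mathbf v}_k-\mathbf v_k$. Since $|\mathbf v_k|_\infty=O_{\rm p}(\sqrt{\log n})$,

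$$
|\langle\hat{\mathbf u}_j,\hat{\mathbf v}_k\rangle-\langle\mathbf u_j,\mathbf v_k\rangle|
\le b\,|\hat{\mathbf v}_k-\mathbf v_k|_1+|\mathbf v_k|_\infty|\hat{\mathbf u}_j-\mathbf u_j|_1
=O_{\rm p}(\sqrt{n\log n}).
$$

Also $\mathbb E(U_{1,j}^2V_{1,k}^2)\le3$, so $\langle\mathbf u_j,\mathbf v_k\rangle=n\mu+O_{\rm p}(\sqrt n)$. It follows that $H_n\ge\sqrt n\,|\mu|-O_{\rm p}(\sqrt{\log n})$. As $\sqrt n\,|\mu|\gg\sqrt L$, this exceeds $2\sqrt{6L}$ with probability tending to one. $\square$

## B Standard Inequalities Used in the Proofs

**Inequality 1** (Hoeffding, 1963, Theorem 2). *Let $Z_1,\dots,Z_m$ be independent, with $Z_i$ taking values in an interval of length $\ell_i$. For $t>0$,*

$$
\mathbb P\Big\{\Big|\sum_{i=1}^m(Z_i-\mathbb EZ_i)\Big|>t\Big\}\le2\exp\Big(-\frac{2t^2}{\sum_i\ell_i^2}\Big).
$$

The next three results are the ones on which Chang et al. (2025) also base their Gaussian approximation. For a $d\times d$ covariance matrix $\mathbf A$, let $Q_{\mathbf A}$ be the distribution function of $|\boldsymbol\xi|_\infty$ with $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf A)$. Assume that the diagonal entries of $\mathbf A$ lie in $[c_1,c_2]\subset(0,\infty)$. In this appendix, $C$ depends only on $c_1$ and $c_2$. The forms below follow by applying the cited statements to $(\boldsymbol\xi,-\boldsymbol\xi)$, repeating coordinates if $d=1$.

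**Inequality 2** (Nazarov's inequality; Chernozhukov et al., 2017, Lemma A.1). *For $z\in\mathbb R$ and $t>0$,*

$$
Q_{\mathbf A}(z+t)-Q_{\mathbf A}(z)\le Ct\sqrt L.
$$

**Inequality 3** (Chernozhukov et al., 2017, Proposition 2.1). *Let $\mathbf Z_1,\dots,\mathbf Z_n$ be independent centered vectors in $\mathbb R^d$ with $|\mathbf Z_i|_\infty\le B$ for some $B\ge1$, and with $n^{-1}\sum_i{\rm Cov}(\mathbf Z_i)=\mathbf A$. Then*

$$
\sup_z\Big|\mathbb P\Big(\Big|\frac1{\sqrt n}\sum_{i=1}^n\mathbf Z_i\Big|_\infty\le z\Big)-Q_{\mathbf A}(z)\Big|\le C\Big(\frac{B^2L^7}n\Big)^{1/6}.
$$

**Inequality 4** (Chernozhukov et al., 2013, Lemma 3.1). *Let $\mathbf A'$ be a covariance matrix with $\Delta=|\mathbf A'-\mathbf A|_\infty>0$. Then*

$$
\sup_z|Q_{\mathbf A'}(z)-Q_{\mathbf A}(z)|\le C\Delta^{1/3}\big[\max\{1,\log(2d/\Delta)\}\big]^{2/3}.
$$

Since $t\log^2(1/t)$ is bounded on $(0,1]$, the right side is at most $C(\delta L^2)^{1/3}$ for every $\delta\ge\max(\Delta,1/n)$.

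## C Proof of Lemma 1

Suppose that one reordering of the indices makes both $\mathbf x,\mathbf y\in\mathbb R^n$ nondecreasing. Then the sets $\{i:x_i\le t\}$ and $\{i:y_i\le t\}$ are nested for every $t$. Integrating the size of their symmetric difference gives the classical identity

$$
|\mathbf x-\mathbf y|_1=\int\big|\#\{i:x_i\le t\}-\#\{i:y_i\le t\}\big|\,{\rm d}t. \tag{C.1}
$$

Both $\hat U_{i,j}$ and $\tilde U_{i,j}$ are nondecreasing in $X_{i,j}$, so (C.1) applies to $\hat{\mathbf u}_j$ and $\tilde{\mathbf u}_j$. The two counts agree outside $[a_1,a_n)$. On $[a_r,a_{r+1})$ they equal $r$ and $N_r=\#\{i:K_{i,j}\le r\}$, respectively. Thus

$$
|\hat{\mathbf u}_j-\tilde{\mathbf u}_j|_2^2\le2b\,|\hat{\mathbf u}_j-\tilde{\mathbf u}_j|_1\le4b^2\max_{r<n}|N_r-r|.
$$

Each $N_r$ is binomial with $n$ trials and mean $r$. By Inequality 1, the maximum exceeds $\sqrt{nL}$ with probability at most $2ne^{-2L}$. The same holds for the columns of the $\mathbf Y$-sample. A union bound over the $p+q\le2d$ columns gives $\mathbb P(\mathcal E^{\rm c})\le4dn\,e^{-2L}\le4/n$. $\square$

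## D Proof of Lemma 2

For Gaussian multipliers, the claim follows from the normal tail bound. In the other cases, by Inequality 1, it suffices to write $\langle\boldsymbol\zeta,\mathbf x\rangle$ as a sum of conditionally independent centered terms with $\sum\ell_i^2\le8|\mathbf x|_2^2$. This is immediate for $\tilde{\mathbf v}_k/b$ and for the Rademacher and Mammen multipliers, whose entries are independent, centered, and confined to an interval of length at most $\sqrt5$.

For $\hat{\mathbf u}_j/b$ we use the familiar symmetrization by random swaps. Let $\pi(r)$ be the index of the observation with rank $r$, so that $\pi$ is a uniform permutation of $[n]$. Since $a_{n+1-r}=-a_r$,

$$
\langle\hat{\mathbf u}_j/b,\mathbf x\rangle=\sum_{r\le n/2}\frac{a_r}{b}\,\{x_{\pi(r)}-x_{\pi(n+1-r)}\}.
$$

Condition on the unordered pair $\{\pi(r),\pi(n+1-r)\}$ for each $r\le n/2$. The orders within the pairs are then independent fair coin tosses. Hence the terms are independent and centered, and

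$$
\sum_{r\le n/2}\ell_r^2\le4\sum_{r\le n/2}\{x_{\pi(r)}-x_{\pi(n+1-r)}\}^2\le8|\mathbf x|_2^2.\qquad\square
$$
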